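# A Short Proof of the Normal Limit of Empirical Likelihood in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Zou and Wang (2013) gave two normal limit theorems for the empirical likelihood ratio in a linear model whose dimension $p$ diverges with the sample size $n$, one for random design and one for fixed design. We prove both by one short, self-contained argument. The ratio is enclosed between two explicit functions of a least squares fit, so the Lagrange multiplier equation is never needed. The argument applies to independent centered vectors of diverging dimension, with nonsingular average covariance, whose fourth-order Lyapunov ratio tends to zero. For either design it is therefore enough that $p\to\infty$, $p=o(n^{1/2})$, and the norms of the standardized estimating functions have average fourth moment $O(p^2)$. These assumptions are weaker than the original ones. A fixed design example shows that the rate cannot be improved under this moment condition alone.

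**Key words and phrases:** Empirical likelihood; Diverging dimension; Euclidean likelihood; Lindeberg's method; Linear model.

## 1 Introduction

Empirical likelihood (EL) was introduced by Owen (1988, 1990) and extended to linear models by Owen (1991). In fixed dimension $p$, the empirical likelihood ratio (ELR) statistic $l_n$ has a $\chi^2_p$ limit. When $p$ grows with $n$, the corresponding property is the asymptotic normality of $(l_n-p)/\sqrt{2p}$.

For *i.i.d.* vectors, this property is known under several combinations of moment and growth conditions. Hjort et al. (2009) treated bounded components with $p^3/n\to0$. Peng and Schick (2013) derived deterministic bounds for the ELR, and obtained the limit for bounded fourth moments with $p^4/n\to0$. Chen et al. (2009) and Liu et al. (2013) reached, under further conditions, rates that approach $n^{1/2}$ as the number of moments increases. Recently, Shen and Xu (2026) allowed $p^3(\log n)^2/n^2\to0$ for uniformly sub-Gaussian standardized vectors.

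Guo et al. (2013) studied the linear model. Their Theorem 1 concerns random design, and its proof is referred to Liu et al. (2013). Their Theorem 2, the main result proved in that paper, concerns fixed design with $p^3/n\to0$, where the estimating functions are not identically distributed. The proof locates and expands the Lagrange multiplier, evaluates moments of the resulting tensors, expands an inverse matrix in a series, and checks the conditions of a martingale central limit theorem using sixth moments.

In this paper, we derive both theorems from a single fourth moment condition. One deterministic inequality reduces the ELR to a quadratic form and also shows that the constraints are feasible. Elementary moment bounds control the error, and a replacement argument gives the limit. Apart from textbook inequalities, we use only the classical central limit theorem and the theorems of Lévy and Slutsky.

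The ingredients have precedents. Our lower bound on the ELR is the easy half of the usual convex duality, and our upper bound uses the Euclidean likelihood weights; see Owen (2001, Chapter 3) for both. In fixed dimension, Duchi et al. (2021) and Namkoong (2026) work with the weights instead of the multiplier. The closest deterministic bound we know is Lemma 5.2 of Peng and Schick (2013). It is proved through the multiplier and involves sample moments maximized over all directions, whereas ours involves one explicit direction. Leave-one-out arguments and Hoeffding decompositions are also used for EL by Shen and Xu (2026). The replacement method is due to Lindeberg (1922) and was applied to squared norms by Xu et al. (2014) and Pouzo (2015). We claim no novelty for the limit theorem for squared norms, on which see also Portnoy (1988), Peng and Schick (2018) and Fang and Koike (2020). Our contribution is the short reduction in Propositions 1 and 2.

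Section 2 gives the general theorem. Sections 3 and 4 deduce the results for random and fixed designs, and Section 5 contains a discussion. The three propositions are proved in the Appendix.

## 2 EL for independent random vectors

For each $n$, let $Z_1,\dots,Z_n$ be random vectors in $R^p$, where $p$ and the distributions may depend on $n$. The ELR is

$$l_n=-2\sup\Big\{\sum_{i=1}^n\log(n\omega_i):\ \omega_i\ge0,\ \sum_{i=1}^n\omega_i=1,\ \sum_{i=1}^n\omega_iZ_i=0\Big\},\tag{2.1}$$

with $l_n=\infty$ if no strictly positive weights satisfy the constraints. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Two conditions are needed.

**Condition I.** The $Z_i$ are independent with mean zero, and $V_n=n^{-1}\sum_{i=1}^n\mathrm{E}(Z_iZ_i^t)$ is finite and positive definite.

**Condition II.** With $u_i=(nV_n)^{-1/2}Z_i$, the Lyapunov ratio $\delta_n=\sum_{i=1}^n\mathrm{E}\|u_i\|^4$ tends to zero.

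Replacing $Z_i$ by $u_i$ does not change (2.1). Put

$$T=\sum_{i=1}^nu_i,\qquad S=\sum_{i=1}^nu_iu_i^t,$$

so that $\mathrm{E}S=I_p$ and $\mathrm{E}\|T\|^2=p$. When $S$ is invertible, define

$$\lambda=S^{-1}T,\qquad a_i=\lambda^tu_i,\qquad Q=\lambda^tT,\qquad A=\sum_{i=1}^na_i^4.$$

When $S$ is singular, use $\lambda=0$ in these definitions. The $a_i$ are the fitted values in the least squares regression of the constant $1$ on the $u_i$.

**Proposition 1.** *For any sample such that $S$ is invertible and $A\le1/16$, we have $Q\ge0$ and*

$$|l_n-Q|\le2\sqrt{QA}.$$

**Proposition 2.** *Under Conditions I and II, $S$ is invertible with probability tending to one, $\|\lambda-T\|=o_p(1)$, and $A=o_p(1)$.*

**Proposition 3.** *Under Conditions I and II, if $p\to\infty$, then*

$$(\|T\|^2-p)/\sqrt{2p}\xrightarrow{\mathcal L}N(0,1).$$

These three facts give the general result.

**Theorem 1.** *Under Conditions I and II, if $p\to\infty$, then*

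$$(l_n-p)/\sqrt{2p}\xrightarrow{\mathcal L}N(0,1)\quad\text{as }n\to\infty.$$

*Proof.* Since $\|T\|=O_p(\sqrt p)$, Proposition 2 gives

$$Q-\|T\|^2=(\lambda-T)^tT=o_p(\sqrt p).$$

In particular $Q=O_p(p)$, so Propositions 1 and 2 give $l_n-Q=o_p(\sqrt p)$. Now apply Proposition 3 and Slutsky's theorem. ■

## 3 EL for the linear model with random design

Let $Y_i=X_i^t\beta_0+\epsilon_i$, where the pairs $(X_i,\epsilon_i)$ are *i.i.d.* and $X_i$ is independent of $\epsilon_i$. Assume that $\mathrm{E}\epsilon_i=0$, that $0<\sigma^2=\mathrm{E}\epsilon_i^2<\infty$, and that $\Sigma_n=\mathrm{E}(X_iX_i^t)$ is finite and positive definite. The ELR $l_n(\beta_0)$ is (2.1) with $Z_i=X_i(Y_i-X_i^t\beta_0)=X_i\epsilon_i$.

Let $U_i=(\sigma^2\Sigma_n)^{-1/2}Z_i$, with components $U_{ij}$.

**Condition III.** $\sum_{j,k=1}^p\mathrm{E}(U_{1j}^2U_{1k}^2)=O(p^2)$.

**Theorem 2.** *In this model, if Condition III holds, $p\to\infty$ and $p^2/n\to0$, then*

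$$(l_n(\beta_0)-p)/\sqrt{2p}\xrightarrow{\mathcal L}N(0,1).$$

*Proof.* Condition I holds with $V_n=\sigma^2\Sigma_n$. The sum in Condition III equals $\mathrm{E}\|U_1\|^4=n\delta_n$. Hence $\delta_n=O(p^2/n)\to0$, and Theorem 1 applies. ■

Condition III is Condition 6 of Guo et al. (2013), and $p^2/n\to0$ follows from their Condition 4, which is $p^{2+4/q}/n\to0$. Thus Theorem 2 contains their Theorem 1, and their Conditions 1, 2, 3, 5 and 7 can be dropped.

## 4 EL for the linear model with fixed design

Let $Y_i=x_i^t\beta_0+\epsilon_i$, where the nonrandom $p\times n$ matrix $X=(x_1,\dots,x_n)$ has rank $p$. The errors are *i.i.d.* with mean zero, variance $\sigma^2>0$ and finite kurtosis $\kappa=\mathrm{E}\epsilon_1^4/\sigma^4$. The ELR $l_n(\beta_0)$ is (2.1) with $Z_i=x_i\epsilon_i$. Here $V^{(i)}=\mathrm{Var}(Z_i)=\sigma^2x_ix_i^t$ and $V_n=\sigma^2XX^t/n$.

Guo et al. (2013) standardize the ELR by $w_n/n$, where

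$$w_n^2=4\sum_{k<i}\mathrm{tr}(V_n^{-1}V^{(i)}V_n^{-1}V^{(k)})+\sum_{i=1}^n\Big\{(x_i^tV_n^{-1}x_i)^2\mathrm{E}\epsilon_1^4-[\mathrm{tr}(V_n^{-1}V^{(i)})]^2\Big\}.\tag{4.1}$$

Let $h_{ik}=x_i^t(XX^t)^{-1}x_k$ be the entries of the hat matrix, and let $\xi_i=V_n^{-1/2}Z_i$.

**Condition III′.** $\sum_{j,k=1}^pn^{-1}\sum_{i=1}^n\mathrm{E}(\xi_{ij}^2\xi_{ik}^2)=O(p^2)$.

**Theorem 3.** *In this model, suppose that $p\to\infty$ and*

$$\kappa\sum_{i=1}^nh_{ii}^2\to0.\tag{4.2}$$

*Then*

$$\frac{l_n(\beta_0)-p}{w_n/n}\xrightarrow{\mathcal L}N(0,1)\qquad\text{and}\qquad\frac{l_n(\beta_0)-p}{\sqrt{2p}}\xrightarrow{\mathcal L}N(0,1).$$

*Assumption (4.2) is satisfied whenever Condition III′ holds and $p^2/n\to0$.*

*Proof.* Condition I holds, and $\|u_i\|^2=h_{ii}\epsilon_i^2/\sigma^2$. Hence $\delta_n=\kappa\sum_ih_{ii}^2$, and Theorem 1 gives the second limit.

The hat matrix is an orthogonal projection of rank $p$, so $\sum_{i,k}h_{ik}^2=p$. Substituting $x_i^tV_n^{-1}x_k=nh_{ik}/\sigma^2$ in (4.1) gives

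$$\frac{w_n^2}{n^2}=2\sum_{i\ne k}h_{ik}^2+(\kappa-1)\sum_ih_{ii}^2=2p+(\kappa-3)\sum_ih_{ii}^2.$$

Since $\kappa\ge1$, the last term is at most $2\delta_n$ in absolute value. The first limit follows.

Finally, the sum in Condition III′ equals $n^{-1}\sum_i\mathrm{E}\|\xi_i\|^4=n\delta_n$, which proves the last assertion. ■

**Remarks.** **(1)** Condition III′ is Condition 6′ of Guo et al. (2013). Their Theorem 2 assumes this condition and $p^3/n\to0$, among others, and so is contained in Theorem 3. The bounds on sixth mixed moments and on $\mathrm{E}|\epsilon_1|^{2q}$ are not needed, and the rate improves from $o(n^{1/3})$ to $o(n^{1/2})$.

**(2)** That paper prints $\xi_i=V_n^{-1}Z_i$, but its calculations use $V_n^{-1/2}Z_i$, as we do. The implication does not depend on this reading. Its Conditions a, 1′ and 2′ give $V_n\succeq c_3I_p$, $\max_i\|x_i\|^2=O(p)$ and $\mathrm{E}\epsilon_1^4=O(1)$, and these again yield

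$$\delta_n\le(c_3n)^{-2}\,\mathrm{E}\epsilon_1^4\sum_i\|x_i\|^4=O(p^2/n).$$

Its Condition b, that $\max_i\|x_i\|$ is bounded, is incompatible with $V_n\succeq c_3I_p$ when $p\to\infty$, as one sees by taking traces. Theorem 3 uses neither Condition a nor Condition b. For a fixed error distribution it covers, for example, all full rank designs with $\max_ih_{ii}=O(p/n)$, $p\to\infty$ and $p^2/n\to0$.

**(3)** Under Condition III′ alone, $p=o(n^{1/2})$ cannot be relaxed to $p\le cn^{1/2}$ for any $c>0$. Fix an integer $m\ge1$. Take a one-way layout with one group of size $m$ and $p-1$ groups of size $m(p-1)$, where $x_i$ is the indicator vector of the group of observation $i$. Let the errors be $\pm1$ with equal probabilities. Then $p^2/n\to1/m$ and $\delta_n=2/m$, so Condition III′ holds. With probability $2^{1-m}$, all errors in the first group have the same sign. The constraints then force their weights to vanish, so $l_n(\beta_0)=\infty$. Hence the normal limit fails.

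## 5 Discussion

Two features account for the brevity of the argument. First, the same numbers $a_i$ bound the ELR from above and from below. This removes the convex hull argument and the localization and expansion of the multiplier. Second, the single quantity $A$ controls both $\max_i|a_i|$ and the Taylor remainder. It is small because $a_i$ is close to the inner product of the independent vectors $u_i$ and $T-u_i$. No third moment tensor has to be evaluated, and no moment above the fourth appears.

Our results concern the limit distribution only. They do not address the finite-sample calibrations that Guo et al. (2013) studied by simulation. Nor do they reach dimensions beyond $n^{1/2}$, where Remark (3) shows that further assumptions, such as those of Shen and Xu (2026), are necessary.

## Appendix: Proofs of Propositions 1, 2 and 3

**Proof of Proposition 1**

The equation $S\lambda=T$, and its inner product with $\lambda$, read

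$$\sum_i(1-a_i)u_i=0,\qquad\sum_ia_i^2=\sum_ia_i=Q.\tag{A1}$$

Since $A\le1/16$, we have $|a_i|\le1/2$ and $0\le Q\le n/4$. By (A1), the positive weights $\omega_i^*=(1-a_i)/(n-Q)$ satisfy the constraints in (2.1). For these weights,

$$\sum_i\log(n\omega_i^*)=\sum_i\log(1-a_i)-n\log(1-Q/n)\ge\sum_i\log(1-a_i)+Q.$$

On the other hand, any positive weights satisfying the constraints have $\sum_i\omega_ia_i=0$. So $\log x\le x-1$ gives

$$\sum_i\log(n\omega_i)+\sum_i\log(1+a_i)\le\sum_i\{n\omega_i(1+a_i)-1\}=0.$$

Consequently,

$$2\sum_i\log(1+a_i)\ \le\ l_n\ \le\ -2\sum_i\log(1-a_i)-2Q.\tag{A2}$$

For $|x|\le1/2$ we have $|2\log(1+x)-2x+x^2|\le2|x|^3$. By (A1), both ends of (A2) are therefore within $2\sum_i|a_i|^3$ of $Q$. Finally, $\sum_i|a_i|^3\le\sqrt{QA}$ by the Cauchy–Schwarz inequality. ■

From now on, $n$ is so large that $\delta_n\le1$. We write $C_i=\mathrm{E}(u_iu_i^t)$, so that $\sum_iC_i=I_p$. Both remaining proofs use the following standard bound.

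**Lemma 1.** *Let $W=\sum_jy_j$ be a finite sum of independent centered random vectors with $\mathrm{Var}(W)\preceq I_p$ and $\sum_j\mathrm{E}\|y_j\|^4\le3$. Then, for every nonrandom $v\in R^p$,*

$$\mathrm{E}|v^tW|^k\le6\|v\|^k,\qquad1\le k\le4.$$

*Proof.* We may take $\|v\|=1$. Expanding the fourth power gives

$$\mathrm{E}(v^tW)^4\le3\{\mathrm{E}(v^tW)^2\}^2+\sum_j\mathrm{E}(v^ty_j)^4\le6.$$

Jensen's inequality covers $k<4$. ■

**Proof of Proposition 2**

*Step 1: the matrix $S$.* Let $D_i=u_iu_i^t-C_i$. These matrices are independent and centered, their sum is $S-I_p$, and

$$\sum_i\mathrm{E}\|D_i\|_F^2+\sum_i\|C_i\|_F^2=\delta_n.\tag{A3}$$

Thus $\mathrm{E}\|S-I_p\|_F^2\le\delta_n$, and with probability tending to one all eigenvalues of $S$ lie in $[1/2,3/2]$. Also $\sum_i\|u_i\|^4=o_p(1)$ by Markov's inequality.

*Step 2: the vector $\lambda$.* When $S$ is invertible, $T-\lambda=S^{-1}(S-I_p)T$. So it suffices to show that $\|(S-I_p)T\|=o_p(1)$. Under the assumptions of Theorem 2 of Guo et al. (2013) this is immediate, because $\|S-I_p\|_F\|T\|=O_p(\sqrt{p\delta_n})$ and $p\delta_n=O(p^3/n)\to0$. In general, write

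$$(S-I_p)T=\sum_{i<j}(D_iu_j+D_ju_i)-\sum_iC_iu_i+\sum_i\|u_i\|^2u_i\equiv R_1-R_2+R_3.$$

The summands of $R_1$ are orthogonal in $L^2$. Indeed, for two distinct pairs some index belongs to only one of them, and integrating over the vector with that index gives zero. Using $\sum_jC_j=I_p$ and (A3), we obtain

$$\mathrm{E}\|R_1\|^2\le2\sum_{i\ne j}\mathrm{E}\|D_iu_j\|^2=2\sum_{i\ne j}\mathrm{E}\,\mathrm{tr}(D_iC_jD_i)\le2\sum_i\mathrm{E}\|D_i\|_F^2\le2\delta_n.$$

Since $0\preceq C_i\preceq I_p$, we also have

$$\mathrm{E}\|R_2\|^2=\sum_i\mathrm{tr}(C_i^3)\le\sum_i\|C_i\|_F^2\le\delta_n.$$

Lastly, the Cauchy–Schwarz inequality and Step 1 give

$$\|R_3\|^2=\sup_{\|v\|=1}\Big(\sum_i\|u_i\|^2\,v^tu_i\Big)^2\le\Big(\sum_i\|u_i\|^4\Big)\sup_{\|v\|=1}v^tSv=o_p(1).$$

Hence $\|\lambda-T\|=o_p(1)$.

*Step 3: the sum $A$.* Write

$$a_i=u_i^t(T-u_i)+u_i^t(u_i+\lambda-T).$$

By Steps 1 and 2, $\max_i\|u_i\|+\|\lambda-T\|\le1$ with probability tending to one. On this event,

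$$A\le8\sum_i\Big[\{u_i^t(T-u_i)\}^4+\|u_i\|^4\Big].$$

Apply Lemma 1 to $W=T-u_i$, conditionally on $u_i$. It shows that the right-hand side has expectation at most $56\delta_n$. Hence $A=o_p(1)$. ■

**Proof of Proposition 3**

Let $g_j\sim N(0,C_j)$, $1\le j\le n$, be independent of each other and of the data. Then $G=\sum_jg_j\sim N(0,I_p)$, and

$$\mathrm{E}\|g_j\|^4=(\mathrm{tr}\,C_j)^2+2\,\mathrm{tr}(C_j^2)\le3(\mathrm{E}\|u_j\|^2)^2\le3\mathrm{E}\|u_j\|^4.$$

So Lemma 1 applies to $W_j=\sum_{k<j}u_k+\sum_{k>j}g_k$, which is independent of $(u_j,g_j)$.

Fix $\tau\in R$, put $s=\tau/\sqrt{2p}$, and take $n$ so large that $|s|\le1$. For $f(x)=\exp(\mathrm{i}s\|x\|^2)$, telescoping gives

$$\mathrm{E}f(T)-\mathrm{E}f(G)=\sum_{j=1}^n\{\mathrm{E}f(W_j+u_j)-\mathrm{E}f(W_j+g_j)\}.\tag{A4}$$

Let $y$ be $u_j$ or $g_j$, and set $\eta=2s\,y^tW_j$ and $\theta=s\|y\|^2$. Then $f(W_j+y)=f(W_j)e^{\mathrm{i}(\eta+\theta)}$. The identity

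$$e^{\mathrm{i}(\eta+\theta)}=e^{\mathrm{i}\eta}+(e^{\mathrm{i}\theta}-1)+(e^{\mathrm{i}\eta}-1)(e^{\mathrm{i}\theta}-1)$$

and Taylor's formula show that

$$e^{\mathrm{i}(\eta+\theta)}=(1+\mathrm{i}\eta-\eta^2/2+\mathrm{i}\theta)+r,\qquad|r|\le|\eta|^3/6+\theta^2/2+|\eta\theta|.$$

Given $W_j$, the expression in parentheses has mean $1-2s^2W_j^tC_jW_j+\mathrm{i}s\,\mathrm{tr}\,C_j$ for both choices of $y$. It therefore cancels in (A4). For the remainder, Lemma 1 applied conditionally on $y$ gives

$$\mathrm{E}|r|\le(8|s|^3+12s^2)\mathrm{E}\|y\|^3+\tfrac12s^2\mathrm{E}\|y\|^4\le20s^2\,\mathrm{E}(\|y\|^3+\|y\|^4).$$

Summing over all $2n$ vectors $y$, we have $\sum\mathrm{E}\|y\|^2=2p$ and $\sum\mathrm{E}\|y\|^4\le4\delta_n$. Hence $\sum\mathrm{E}\|y\|^3\le\sqrt{8p\delta_n}$ by the Cauchy–Schwarz inequality. Since $|f|=1$, it follows that

$$|\mathrm{E}f(T)-\mathrm{E}f(G)|\le\frac{10\tau^2}{p}\big(\sqrt{8p\delta_n}+4\delta_n\big)\to0.$$

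Multiplying by $e^{-\mathrm{i}sp}$, we see that the characteristic functions of $(\|T\|^2-p)/\sqrt{2p}$ and $(\|G\|^2-p)/\sqrt{2p}$ at $\tau$ differ by $o(1)$. As $\|G\|^2\sim\chi_p^2$, the second tends to $e^{-\tau^2/2}$ by the classical central limit theorem. Lévy's continuity theorem completes the proof. ■
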